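\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lowf}{\underline{f}}
\DeclareMathOperator{\probab}{\mathbb{P}}
\DeclareMathOperator{\expect}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\title{Smoothed Analysis of Belief Propagation\\ for Attractive Models and Monotone Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation (BP) is widely used on attractive (log-supermodular) graphical models, such as ferromagnetic Ising models and Markov random fields for image restoration. If the interactions are strong and the local fields have mixed signs, then BP can have many fixed points, oscillate forever, or converge exponentially slowly.

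We prove that damped BP converges in smoothed polynomial time on every attractive model. An adversary chooses the factor graph, the interactions, and the initial messages, and only the local fields are perturbed. With high probability, both sum-product and max-product BP converge to a fixed point and come within distance $\eps$ of it after a polynomial times $\log(1/\eps)$ iterations. For sum-product BP with bounded degrees, label sets, and interactions, an inverse-logarithmic step size suffices.

The main theorem holds for the damped iteration of any bounded monotone map with a random bias, even a discontinuous one, and in this generality its tail bound is tight up to logarithmic factors. It also gives a polynomial-time counterpart of Hirsch's generic convergence theorem for cooperative differential equations.
\end{abstract}

\section{Belief Propagation}

Belief propagation (BP)~\cite{Pearl} estimates the marginals of a graphical model (the sum-product variant) or its most likely assignment (the max-product variant) by exchanging messages along the edges of a graph. On trees it is exact. On graphs with cycles it is a fixed-point iteration that may fail to converge. In practice it is often \emph{damped}: each message moves only a fraction $\gamma$ of the way to its new value.

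Brunsch, Cornelissen, Manthey, and R\"oglin~\cite{BCMR} proposed to explain the practical success of BP by smoothed analysis. They proved polynomial tail bounds on the number of iterations for bipartite matching and min-cost flow. For these two problems BP solves a linear program, and its convergence time is controlled by the gap between the two best solutions~\cite{BSS,GSW}. An isolation lemma shows that this gap is rarely small.

In probabilistic inference, the main use of BP, there is in general no such linear program, and the fixed point that BP reaches depends on where it starts. We give a smoothed analysis for a central class of inference problems, the attractive models.

\subsection{Belief Propagation for Attractive Models}

A model is attractive if its interactions are supermodular. Examples are ferromagnetic Ising models with arbitrary fields, which are used for image segmentation, and models that penalize a convex function of the difference of adjacent labels, which are used for denoising and stereo vision. In experiments, BP converges quickly on attractive models with random fields~\cite{KWP}.

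The known guarantees are much narrower. BP converges if the interactions are weak enough to force a unique fixed point~\cite{TJ,MK}. For strong interactions, Dembo and Montanari~\cite{DM} used the monotonicity of BP to prove exponential convergence for ferromagnetic Ising models with \emph{positive} fields and non-negative initial messages.

The closest result to ours is due to Koehler~\cite{Koehler}. He considers ferromagnetic Ising models whose fields all have the same sign and starts BP from the largest possible messages. He shows that the error in the Bethe free energy after $t$ iterations is at most a polynomial times $t^{-1/2}$. He also points out that this fails for initial messages near zero and that the messages can converge much more slowly than the free energy. For binary models with fields of mixed signs, the Bethe free energy can be approximated by discretization and graph cuts~\cite{WJ}, and max-product BP with a specially designed schedule simulates a maximum-flow algorithm~\cite{TGZF}. We are not aware of a published polynomial bound for the usual parallel iteration in this case.

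Monotone iterations have also been studied in their own right. By Hirsch's theorem~\cite{Hirsch,Smith}, almost every bounded trajectory of an irreducible cooperative differential equation approaches the set of equilibria. The theorem gives no bound on the time needed. In discrete time, its analogue gives only convergence to periodic orbits~\cite{PT}.

\subsection{Smoothed Analysis}
\label{sec:model}

In smoothed analysis~\cite{ST}, an algorithm is run on an adversarial instance after a small random perturbation. We use the bounded-density model of~\cite{BV,BCMR}.
\begin{itemize}
\item The adversary chooses a factor graph, attractive interactions, and the initial messages. For every local field, the adversary also chooses a probability density bounded by $\phi\ge1$.
\item The fields are drawn independently from these densities. Nothing else is random.
\end{itemize}
In imaging, the fields encode the observed data and the interactions encode the prior. Thus, the model perturbs the part of the input that is measured. Our proofs also cover Gaussian noise, and even a single random number that is added to all fields (Lemma~\ref{lem:smooth}).

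\subsection{Our Results}

Consider an attractive model with $n$ variables and $q+1$ labels. Suppose that its factor graph has $m$ edges and maximum degree $\Delta$, and that its interactions have strength at most $J$. Let
\[
K=2J\Delta q^2\,nm\phi .
\]
Let $\tau_\eps$ be the number of iterations after which the messages stay within distance $\eps$ of the fixed point to which they converge. For both variants of BP, we prove
\begin{equation}
\label{eq:intro}
\probab(\tau_\eps>t)=O\left(K\gamma+\frac{K\log(2/\gamma)\log(2qm/\eps)}{\gamma t}\right)
\end{equation}
(Section~\ref{sec:general}). Hence an inverse-polynomial step size $\gamma$ gives convergence in polynomial time with high probability. The step size does not depend on $\eps$, and the convergence is geometric.

For sum-product BP, we replace the term $K\gamma$ by one that is exponentially small in $1/\gamma$ (Section~\ref{sec:analytic}). If $q$, $\Delta$, and $J$ are bounded, as for an image on a grid, then a step size of $\gamma=\Theta(1/\log(n\phi/\eta))$ yields
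\[
\tau_\eps=O\left(\frac{n^2\phi}{\eta}\cdot\log\frac{n\phi}{\eta}\cdot\log\frac{n\phi}{\eta\eps}\right)
\]
with probability at least $1-\eta$, and the limit is linearly stable.

The proof of~\eqref{eq:intro} applies to every bounded monotone map with a bias parameter. Its main step is deterministic. Let $\Lambda$ measure how strongly the \emph{limit} of the iteration reacts to a uniform shift of the bias. If $\gamma$ is at most a small multiple of $1/\Lambda$, then the error halves every $O(\gamma^{-1}\Lambda\log\Lambda)$ iterations (Lemma~\ref{lem:det}). In other words, a monotone system can have a long transient only if its outcome is sensitive to the bias. The number $1/\Lambda$ takes the place of the gap in~\cite{BCMR}, and an isolation lemma for monotone functions shows that it is rarely small (Section~\ref{sec:iso}). We also obtain exponential convergence at an inverse-polynomial rate for cooperative differential equations with a random bias, with no irreducibility assumption (Section~\ref{sec:further}).

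In Section~\ref{sec:lower}, we prove a lower tail bound of $\Omega(n\phi/(\gamma t))$ for max-product BP, and we show that damping is necessary for both variants. For general monotone maps, both terms of~\eqref{eq:intro} are necessary, up to the logarithms.

Our results concern convergence, in exact arithmetic. We do not claim that the fixed point reached gives the true marginals or the most likely assignment.

\section{Definitions and Problem Statement}

Inequalities, maxima, and limits of vectors are taken coordinatewise. For a vector $x$ and a number $s$, we write $x+s$ for the vector obtained by adding $s$ to every coordinate. The \emph{size} of a box $[x,y]=\{z\mid x\le z\le y\}$ is $\|y-x\|_1$.

\subsection{Attractive Models}

There are $n$ variables with labels $\sigma_i\in\{0,\ldots,q\}$. Each factor $\alpha$ is associated with a set of variables, which we also call $\alpha$. The probability of an assignment $\sigma$ is proportional to
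\[
\exp\Bigl(\sum_i h_i(\sigma_i)+\sum_\alpha\psi_\alpha(\sigma_\alpha)\Bigr).
\]
The factor graph has an edge for every pair $(\alpha,i)$ with $i\in\alpha$. It has $m$ edges and maximum degree~$\Delta$. The model is \emph{attractive} if every $\psi_\alpha$ is supermodular, that is,
\[
\psi_\alpha(\max\{\sigma,\sigma'\})+\psi_\alpha(\min\{\sigma,\sigma'\})\ge\psi_\alpha(\sigma)+\psi_\alpha(\sigma').
\]
Let $J\ge1$ be such that changing one label by one changes each $\psi_\alpha$ by at most $J$. The \emph{fields} are the $nq$ numbers $h_i(a)-h_i(a-1)$ for $1\le a\le q$.

\subsection{Belief Propagation}

A message $\mu_{\alpha\to i}$ is a real function on the labels, defined up to an additive constant. Sum-product BP computes
\begin{align*}
\nu_{j\to\alpha}&=h_j+\sum_{\beta\ni j,\ \beta\ne\alpha}\mu_{\beta\to j},\\
\hat\mu_{\alpha\to i}(a)&=\ln\sum_{\sigma_\alpha:\,\sigma_i=a}\exp\Bigl(\psi_\alpha(\sigma_\alpha)+\sum_{j\in\alpha\setminus\{i\}}\nu_{j\to\alpha}(\sigma_j)\Bigr).
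\end{align*}
Max-product BP uses $\max$ in place of $\ln\sum\exp$. One iteration with \emph{step size} $\gamma\in(0,1]$ replaces all messages $\mu$ simultaneously by $(1-\gamma)\mu+\gamma\hat\mu$. The initial messages are arbitrary subject to $|\mu(a)-\mu(a-1)|\le J$. The usual choice is $\mu=0$.

\subsection{Monotone Families}

A \emph{monotone family} consists of maps $F_\theta:\R^N\to[0,1]^N$ for $\theta\in\R^p$, Borel measurable in $(\theta,x)$, such that for all $s\ge0$,
\begin{equation}
\label{eq:mono}
x\le y+s\ \text{ and }\ \theta+s\le\theta'\quad\Longrightarrow\quad F_\theta(x)\le F_{\theta'}(y).
\end{equation}
For example, $F_\theta(x)=G(x+\theta)$ is a monotone family for every non-decreasing Borel map $G:\R^N\to[0,1]^N$. For $\rho\in(0,1]$, the family is \emph{$\rho$-analytic} if every $F_\theta$ extends holomorphically to $\{z\in\mathbb C^N\mid\|\operatorname{Im}z\|_\infty<\rho\}$ and satisfies $\|F_\theta(z)\|_\infty\le2$ there.

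We fix a starting point $x^0\in[0,1]^N$ and a step size $\gamma$, and we consider the iteration
\[
f^t=F_\theta(x^t),\qquad x^{t+1}=(1-\gamma)x^t+\gamma f^t .
\]
We write $x^t(\theta)$ and $f^t(\theta)$ when the parameter varies. By induction, both lie in $[0,1]^N$ and are non-decreasing in $\theta$. The same holds for
\[
\lowf(\theta)=\liminf_{t\to\infty}f^t(\theta).
\]
Let $\eps\in(0,1)$. If $x^t$ converges to a fixed point $x^\star$ of $F_\theta$, then $\tau_\eps$ is the least $t$ such that $\|x^j-x^\star\|_\infty\le\eps$ for all $j\ge t$. Otherwise, $\tau_\eps=\infty$.

BP takes this form, with $N=qm$ and $p=qn$, in the coordinates
\begin{equation}
\label{eq:coord}
x_{\alpha,i,a}=\frac12+\frac{\mu_{\alpha\to i}(a)-\mu_{\alpha\to i}(a-1)}{2J},\qquad
\theta_{i,a}=\frac{h_i(a)-h_i(a-1)}{2J\Delta}.
\end{equation}

\begin{lemma}
\label{lem:bp}
For every attractive model and both variants of BP, the maps $\mu\mapsto\hat\mu$ form a monotone family in the coordinates~\eqref{eq:coord}. For sum-product BP, this family is $\rho$-analytic with $\rho=1/(4Jq\Delta^2)$.
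\end{lemma}

\begin{proof}
Changing $\sigma_i$ from $a-1$ to $a$ changes each exponent in the definition of $\hat\mu_{\alpha\to i}$ by at most $J$. Hence $F_\theta$ takes values in $[0,1]^N$.

Suppose that the premise of~\eqref{eq:mono} holds. Let $\nu$ belong to $(x,\theta)$, and let $\nu'$ belong to $(y,\theta')$. Passing from $\nu$ to $\nu'$, each field rises by at least $2J\Delta s$, and each of at most $\Delta$ message increments falls by at most $2Js$. Thus, every $\nu'_{j\to\alpha}-\nu_{j\to\alpha}$ is non-decreasing. Therefore,
\[
(c,\sigma_\alpha)\mapsto\psi_\alpha(\sigma_\alpha)+\sum_{j\in\alpha\setminus\{i\}}\bigl((1-c)\nu_{j\to\alpha}+c\,\nu'_{j\to\alpha}\bigr)(\sigma_j),\qquad c\in\{0,1\},
\]
is supermodular. On a product of finite chains, supermodularity is preserved when variables are eliminated by $\max$~\cite{Topkis} or by $\ln\sum\exp$~\cite{KR}. Eliminating all $\sigma_j$ with $j\ne i$ gives $\hat\mu'(a)-\hat\mu'(a-1)\ge\hat\mu(a)-\hat\mu(a-1)$, which is~\eqref{eq:mono}.

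For analyticity, normalize $\mu(0)=0$ and let $\|\operatorname{Im}z\|_\infty<\rho$. Then the imaginary part of every exponent is less than $2Jq\Delta^2\rho=1/2$ in absolute value. So each sum of exponentials has its argument in $(-1/2,1/2)$, and its modulus is between $\cos(1/2)$ and $1$ times its value at $\operatorname{Re}z$. Its principal logarithm is holomorphic and differs by less than $1$ from the value at $\operatorname{Re}z$. This yields $\|F_\theta(z)-F_\theta(\operatorname{Re}z)\|_\infty\le1/J\le1$.
\end{proof}

\section{Isolation Lemma for Monotone Functions}
\label{sec:iso}

We need only one property of the perturbation. For $\kappa\ge1$, a random vector $\theta\in\R^p$ is \emph{$\kappa$-smooth} if
\[
\expect\bigl[g(\theta+s)-g(\theta)\bigr]\le\kappa s
\]
for all $s\ge0$ and all non-decreasing Borel functions $g:\R^p\to[0,1]$. Applying this to $z\mapsto1-g(s-z)$ shows that $-\theta$ is then $\kappa$-smooth as well.

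\begin{lemma}
\label{lem:smooth}
Let $\phi\ge1$.
\begin{enumerate}[(a)]
\item If the coordinates of $\theta$ are independent with densities bounded by $\phi$, then $\theta$ is $p\phi$-smooth.
\item If $\theta=\theta_0+\zeta$, where $\theta_0$ is fixed and the number $\zeta$ has a density bounded by $\phi$, then $\theta$ is $\phi$-smooth.
\item If the values $h_i(a)$ are independent Gaussians with standard deviation $1/\phi$, then the vector $\theta$ in~\eqref{eq:coord} is $J\Delta\sqrt{nq^3}\,\phi$-smooth.
\end{enumerate}
\end{lemma}

\begin{proof}
Every non-decreasing $u:\R\to[0,1]$ satisfies $\int(u(z+s)-u(z))\,dz\le s$. This proves~(b). For~(a), shift the coordinates one at a time and condition on the others. In~(c), shifting $\theta$ by $s$ amounts to adding $2J\Delta as$ to $h_i(a)$. This is a translation of Euclidean length at most $2J\Delta s\sqrt{nq^3}$. The total variation distance between the two Gaussian distributions is at most $\phi/\sqrt{2\pi}$ times this length.
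\end{proof}

The \emph{sensitivity} of a non-decreasing function $g$ at $\theta$ is
\[
\Lambda_g(\theta)=\sup_{s>0}\frac{g(\theta+s)-g(\theta-s)}{s}.
\]
The isolation lemmas of~\cite{BV,BCMR} say that random weights are unlikely to be close to a point where the optimum jumps. We need a statement of this kind for all scales $s$ at once. It is a version of the Hardy--Littlewood maximal inequality, and the proof adapts Riesz's rising sun argument~\cite{Riesz}.

\begin{lemma}
\label{lem:iso}
If $\theta$ is $\kappa$-smooth and $g:\R^p\to[0,N]$ is a non-decreasing Borel function, then $\probab(\Lambda_g(\theta)>\lambda)\le4\kappa N/\lambda$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
Let $\beta=\lambda/2$ and $\tilde g(\theta)=\sup_{s\ge0}(g(\theta+s)-\beta s)$. The function $\tilde g$ is non-decreasing with values in $[0,N]$. It is Borel because rational $s$ suffice. For $r>0$, distinguishing $s<r$ and $s\ge r$ in the supremum gives
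\[
\tilde g(\theta-r)\le\max\{g(\theta),\ \tilde g(\theta)-\beta r\}.
\]
Thus, $\tilde g(\theta)-g(\theta)\ge\beta r$ implies $\tilde g(\theta)-\tilde g(\theta-r)\ge\beta r$. The latter difference is non-negative and has expectation at most $\kappa Nr$. By Markov's inequality,
$\probab(\tilde g(\theta)-g(\theta)\ge\beta r)\le\kappa N/\beta$.

Letting $r\to0$, we see that the probability that $g(\theta+s)-g(\theta)>\beta s$ for some $s>0$ is at most $\kappa N/\beta$. The same argument for $-\theta$ and $z\mapsto N-g(-z)$ bounds the probability that $g(\theta)-g(\theta-s)>\beta s$ for some $s>0$. A union bound completes the proof.
\end{proof}

From now on, $\theta$ is $\kappa$-smooth whenever it is random, and $K=\kappa N$. For BP in the model of Section~\ref{sec:model}, the coordinates of $\theta$ have densities bounded by $2J\Delta\phi$. Lemma~\ref{lem:smooth}(a) then gives $K=2J\Delta q^2nm\phi$, as in the introduction.

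Let $\Lambda$ be the sensitivity of $\theta\mapsto\|\lowf(\theta)\|_1$, and let $\Lambda_t$ be the sensitivity of $\theta\mapsto\|x^t(\theta)\|_1$. Thus, the boxes $[\lowf(\theta-s),\lowf(\theta+s)]$ and $[x^t(\theta-s),x^t(\theta+s)]$ have size at most $\Lambda s$ and $\Lambda_ts$, respectively.

\begin{corollary}
\label{cor:iso}
For all $\lambda>0$ and all $t$, we have $\probab(\Lambda>\lambda)\le4K/\lambda$ and $\probab(\Lambda_t>\lambda)\le4K/\lambda$.
\end{corollary}

\section{Upper Tail Bounds}

\subsection{Arbitrary Monotone Families}
\label{sec:general}

We compare the trajectory $x$ for $\theta$ with the trajectory $y$ for $\theta+s$. Monotonicity orders them only at equal times. The following lemma shows that, up to an error of $s$, the trajectory $y$ eventually stays above \emph{every} point that $x$ visits after a short initial period. It can be viewed as a quantitative form of Hirsch's limit set dichotomy~\cite{Hirsch}, with ordered parameters in place of ordered starting points.

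The idea is that the larger bias gives $y$ a surplus, which can be spent on comparing $y$ with earlier and earlier points of $x$. Trading a small perturbation for a shift in time is familiar from comparison arguments for evolution equations~\cite{FM,BC}. Here we iterate it. Once $y$ dominates the maximum of $x$ over a window of time, we shift this maximum instead of $x$. The maximum over a longer window falls more slowly, so it is cheaper to shift, and the window grows exponentially.

\begin{lemma}
\label{lem:overtake}
Let $A\ge2$ be a power of two, let $\gamma\le1/A$, and let $b$ be the power of two with $1/\gamma\le b<2/\gamma$. Let $\omega>0$ and $s=8\omega/A$. Suppose that two sequences $(x^j)_{j\ge0}$ and $(y^k)_{k\ge0}$ in $\R^N$ have the following properties:
\begin{enumerate}[(i)]
\item All $x^j$ lie in a box of size $\omega$, and $\|x^{j+1}-x^j\|_1\le\gamma\omega$ for all $j$.
\item $x^0\le y^0$.
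\item For all $j,k$ and $\delta\in[0,s]$, if $x^j\le y^k+\delta$, then $x^{j+1}\le y^{k+1}+(1-\gamma)\delta$.
\end{enumerate}
Then for every $j\ge\ell_0:=4Ab\log_2(2A)$, we have $x^j\le y^k+s$ for all sufficiently large $k$.
\end{lemma}

\begin{proof}
For a sequence $z$, call a pair $(j,k)$ \emph{good} if $z^j\le y^k+s$. We say that $z$ is \emph{dominated from time $T$} if $(k,k)$ is good for all $k\ge T$ and if (iii) holds for all $j\ge T$ with $z$ in place of $x$. The \emph{descent} of $z$ on an interval $[j,j']$ is
\[
\sum_{i=j}^{j'-1}\bigl\|\max\{z^i-z^{i+1},0\}\bigr\|_1 .
\]
If the descent is at most $\delta$, then $z^i\le z^{j'}+\delta$ for all $i\in[j,j']$.

\begin{claim}
\label{cla:delay}
Let $W$ be a power of two with $b\le W\le Ab$. Suppose that $z$ is dominated from time $T$ and has descent at most $2\omega$ on every interval $[j,j+W]$ with $j\ge T$. Then $(k-i,k)$ is good for all $0\le i\le W$ and all $k\ge T+4Ab$.
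\end{claim}

\begin{proof}
Let $r=W/A$. Since $b\ge A$, this is a power of two with $1\le r\le b$. Cut the interval $[T+b,\,T+b+2Ab]$ into $2Ab/r$ pieces of length $r$. Their total descent is at most $(2Ab/W)\cdot2\omega$, so their average descent is at most $2\omega/A=s/4$. Hence at least $Ab/r$ pieces have descent at most $s/2$. We call these pieces cheap.

The right endpoints of the pieces fall into $b/r$ residue classes modulo $b$. One class contains the right endpoints $j_1<\cdots<j_A$ of $A$ cheap pieces. They satisfy $j_1\ge T+b$ and $j_{l+1}\ge j_l+b$.

If $(j,k)$ is good and $j\ge T$, then by (iii) so is $(j+u,k+u)$ for every $u\ge0$. For $u\ge b$ we even have $z^{j+u}\le y^{k+u}+s/2$, because $(1-\gamma)^b\le1/2$.

Write $i=i_1+\cdots+i_A$ with integers $0\le i_l\le r$. Start from the good pair $(T,T)$. For $l=1,\ldots,A$, increase both indices until the first one equals $j_l$, and then decrease the first one by $i_l$. Each increase takes at least $b$ steps, so it leaves an error of at most $s/2$. Each decrease stays within a cheap piece, so it adds at most $s/2$. Thus, the pair remains good.

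We end with a good pair $(j,k)$ such that $k-j=i$ and $k\le j_A+W\le T+4Ab$. Increasing both indices further proves the claim.
\end{proof}

For $j\ge W$, let $M_W^j=\max_{0\le i\le W}x^{j-i}$.

\begin{claim}
\label{cla:window}
The sequence $M_W$ satisfies (iii), and its descent on every interval $[j,j+W]$ with $j\ge W$ is at most $\omega$.
\end{claim}

\begin{proof}
The first statement follows by applying (iii) to each term of the maximum. For $j\le i\le j+W$, we have $M_W^i=\max\{U^i,V^i\}$, where
\[
U^i=\max_{i-W\le u\le j}x^u\qquad\text{and}\qquad V^i=\max_{j\le u\le i}x^u .
\]
Here $U^i$ is non-increasing and $V^i$ is non-decreasing in $i$. Hence $\max\{M_W^i-M_W^{i+1},0\}\le U^i-U^{i+1}$. The descent is therefore at most $\|U^j-U^{j+W}\|_1\le\omega$.
\end{proof}

By (ii) and (iii), the sequence $x$ is dominated from time $0$. By (i), its descent on an interval of length $b$ is at most $b\gamma\omega\le2\omega$. The two claims thus show that $M_b$ is dominated from time $4Ab$. They also show that if $M_W$ is dominated from time $T$, where $W$ is a power of two with $b\le W\le Ab$, then $M_{2W}$ is dominated from time $T+4Ab$. After $\log_2A$ doublings, we find that $z=M_{Ab}$ is dominated from time $\ell_0$.

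Now let $j\ge\ell_0$. By Claim~\ref{cla:window}, there is an $i$ with $j\le i<j+Ab$ and
\[
z^i\le z^{i+1}+\frac{\omega}{Ab}\le z^{i+1}+\gamma s .
\]
If $(i,k)$ is good, then $z^i\le y^{k+1}+(1-\gamma)s+\gamma s$, so $(i,k+1)$ is good. Since $(i,i)$ is good, we obtain $x^j\le z^i\le y^k+s$ for all $k\ge i$.
\end{proof}

We can now bound the convergence time in terms of the sensitivity of the limit.

\begin{lemma}
\label{lem:det}
Let $A\ge2$ be a power of two, let $\gamma\le1/A$, and let $\theta$ be such that $\Lambda\le A/32$. Then $x^t$ converges to a fixed point $x^\star$ of $F_\theta$, and for all $t$,
\[
\|x^t-x^\star\|_1\le2N\cdot2^{-\gamma t/(10A\log_2(2A))}.
\]
\end{lemma}

\begin{proof}
Let $Q_t$ be the smallest box that contains $x^t,f^t,f^{t+1},\ldots$, and let $\omega_t$ be its size. By convexity, $Q_t$ contains $x^j$ for all $j\ge t$, so the boxes are nested. We have $\omega_0\le N$. With $b$ and $\ell_0$ as in Lemma~\ref{lem:overtake}, let
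\[
\ell=\ell_0+2b\le10\gamma^{-1}A\log_2(2A).
\]
We show that $\omega_{t+\ell}\le\omega_t/2$. We may assume that $\omega=\omega_t>0$. Let $s=8\omega/A$.

Apply Lemma~\ref{lem:overtake} to the sequences $x^{t+j}(\theta)$ and $x^{t+k}(\theta+s)$. Property (i) follows from the definition of $Q_t$, and (ii) and (iii) follow from~\eqref{eq:mono}. For every $j\ge t+\ell_0$ and all large $k$, we get $x^j(\theta)\le x^k(\theta+s)+s$. By~\eqref{eq:mono}, this implies $f^j(\theta)\le f^k(\theta+s)$. Applying the lemma to $-x^{t+j}(\theta)$ and $-x^{t+k}(\theta-s)$ gives, in the same way, $f^j(\theta)\ge f^k(\theta-s)$ for all large $k$. Hence
\[
f^j\in B:=[\lowf(\theta-s),\lowf(\theta+s)]\qquad\text{for all }j\ge t+\ell_0 .
\]
The size of $B$ is at most $\Lambda s\le\omega/4$. At time $j=t+\ell_0$, the $1$-norm distance from $x^j$ to $B$ is at most $\|x^j-f^j\|_1\le\omega$. From then on, it shrinks by a factor of $1-\gamma$ or better in every iteration, because $B$ is convex. At time $t+\ell$ it is at most $\omega/4$. Therefore, $\omega_{t+\ell}\le\omega/4+\omega/4$.

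It follows that the boxes $Q_t$ shrink to a point $x^\star=\lim x^t=\lowf(\theta)$ at the rate claimed. It remains to show that $x^\star$ is a fixed point, although $F_\theta$ need not be continuous. For every $s>0$ and all large $k$, we have $x^k(\theta-s)-s\le x^\star\le x^k(\theta+s)+s$. By~\eqref{eq:mono}, the point $F_\theta(x^\star)$ lies in $[\lowf(\theta-s),\lowf(\theta+s)]$. So does $x^\star$. Thus, $\|F_\theta(x^\star)-x^\star\|_1\le\Lambda s$ for every $s>0$.
\end{proof}

\begin{theorem}
\label{thm:general}
Consider any monotone family, for instance sum-product or max-product BP on an attractive model. Let $\lambda\ge2$ and $\gamma\le1/\lambda$. With probability at least $1-256K/\lambda$, the iteration converges to a fixed point $x^\star$ and satisfies
\[
\|x^t-x^\star\|_1\le2N\cdot2^{-\gamma t/(10\lambda\log_2(2\lambda))}\qquad\text{for all }t.
\]
Consequently, for all $\gamma\in(0,1]$ and $t\ge1$,
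\[
\probab(\tau_\eps>t)=O\left(K\gamma+\frac{K\log(2/\gamma)\log(2N/\eps)}{\gamma t}\right).
\]
\end{theorem}

\begin{proof}
Let $A$ be the power of two in $(\lambda/2,\lambda]$. By Corollary~\ref{cor:iso}, we have $\probab(\Lambda>A/32)\le256K/\lambda$. So the first statement follows from Lemma~\ref{lem:det}. For the second, choose
\[
\lambda=\min\left\{\frac1\gamma,\ \frac{\gamma t}{10\log_2(2/\gamma)\log_2(2N/\eps)}\right\}.
\]
If this is less than $2$, then the bound is trivial because $K\ge1$.
\end{proof}

\subsection{Sum-Product Belief Propagation}
\label{sec:analytic}

Lemma~\ref{lem:overtake} needs a small step size because it shifts time by whole iterations. For analytic maps we can shift time by a fraction of an iteration, with an error that is exponentially small in $1/\gamma$. We use this to find an iteration in which the messages hardly move. Then we show that the map is a contraction near these messages.

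In this section, the family is $\rho$-analytic and $\|\cdot\|$ is the maximum norm. We write
\[
\Phi(z)=(1-\gamma)z+\gamma F_\theta(z)\qquad\text{and}\qquad r_t=\|f^t-x^t\|\le1 .
\]
We use Cauchy's estimate in the following form: if a holomorphic map is bounded by $M$ on a ball of radius $\delta$, then its derivative at the center has operator norm at most $M/\delta$. Applying it twice with $\delta=\rho/2$ gives
\begin{equation}
\label{eq:second}
\|DF_\theta(z)-DF_\theta(z')\|\le8\rho^{-2}\|z-z'\|\qquad\text{for }z,z'\in\R^N .
\end{equation}

\begin{lemma}
\label{lem:compare}
Let $z^0,\ldots,z^k\in\R^N$ satisfy $z^0=x^0$ and $\|z^{j+1}-\Phi(z^j)\|\le\gamma s$ for all $j<k$. Then $x^k(\theta-s)-s\le z^k\le x^k(\theta+s)+s$.
\end{lemma}

\begin{proof}
If $z^j\le x^j(\theta+s)+s$, then $\Phi(z^j)\le x^{j+1}(\theta+s)+(1-\gamma)s$ by~\eqref{eq:mono}. The upper bound follows by induction. The lower bound is symmetric.
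\end{proof}

The next lemma is a variant of Neishtadt's theorem that analytic maps near the identity are exponentially close to flows~\cite{Neishtadt}. Interpolating along the orbit is an idea that we take from Gelfreich and Vieiro~\cite{GV}. We include a proof because we need the speed to be bounded in terms of $r_t$.

\begin{lemma}
\label{lem:interpol}
Let $d\ge1$ be an integer with $\gamma\le\rho/(500d)$. Let $P_t$ be the vector polynomial of degree at most $d$ with $P_t(i)=x^{t+i}$ for $i=0,\ldots,d$. Then for all $u\in[0,1]$,
\[
\|P_t'(u)\|\le3\gamma r_t\qquad\text{and}\qquad\|P_{t+1}(u)-\Phi(P_t(u))\|\le\gamma3^{-d}.
\]
\end{lemma}

\begin{proof}
Let $H_1(z)=\Phi(z)-z$ and $H_{i+1}=H_i\circ\Phi-H_i$. Then $H_j(x^t)$ is the $j$-th forward difference of the trajectory at time $t$, and Newton's formula reads
\begin{equation}
\label{eq:newton}
P_t(u)=x^t+\sum_{j=1}^d\binom uj H_j(x^t).
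\end{equation}
Fix $2\le j\le d$, and let $\delta=\rho/(2j)$. For $0\le i\le j$, let $B_i$ be the open complex ball of radius $\rho-i\delta$ around $x^t$. On $B_0$ we have $\|F_\theta(z)-z\|\le4$, so $\|\Phi(z)-z\|\le4\gamma\le\delta/2$. For $z\in B_{i+1}$, every point of the segment from $z$ to $\Phi(z)$ is thus the center of a ball of radius $\delta/2$ inside $B_i$. By induction, $H_{i+1}$ is holomorphic on $B_{i+1}$, and
\[
\|H_{i+1}(z)\|\le\gamma\|F_\theta(z)-z\|\cdot\frac2\delta\cdot\sup_{B_i}\|H_i\|.
\]
This gives $\sup_{B_i}\|H_i\|\le4\gamma(8\gamma/\delta)^{i-1}$. In the last step we take $z=x^t$ and obtain
\[
\|H_j(x^t)\|\le\gamma r_t\left(\frac{16j\gamma}{\rho}\right)^{j-1}\le\gamma r_t\left(\frac{j}{30d}\right)^{j-1}.
\]
This bound also holds for $j=1$.

For complex $u$ with $|u|\le2$, we have $|\binom uj|\le j+1$. Hence~\eqref{eq:newton} yields $\|P_t(u)-x^t\|\le3\gamma r_t$, and Cauchy's estimate proves the first statement.

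For $|u|\le4d$, we have $|\binom uj|\le(5d)^j/j!\le(14d/j)^j$. Hence~\eqref{eq:newton} yields $\|P_t(u)-x^t\|\le28d\gamma<\rho$. Thus, $F_\theta\circ P_t$ is holomorphic and bounded by $2$ on a neighborhood of this disk. The polynomial $P_{t+1}$ interpolates $\Phi\circ P_t=(1-\gamma)P_t+\gamma F_\theta\circ P_t$ at $0,\ldots,d$, and interpolation reproduces the first summand exactly. By Hermite's error formula,
\[
\Phi(P_t(u))-P_{t+1}(u)=\frac{\gamma}{2\pi\mathrm i}\oint_{|\zeta|=4d}\frac{F_\theta(P_t(\zeta))}{\zeta-u}\prod_{j=0}^d\frac{u-j}{\zeta-j}\,d\zeta .
\]
For $u\in[0,1]$, the norm of the right-hand side is at most $\gamma\cdot4d\cdot\frac{2}{3d}\cdot3^{-(d+1)}\le\gamma3^{-d}$.
\end{proof}

Let $S_t=\sum_{j=1}^t1/r_j$. The next lemma shows that $S_t$ grows geometrically as long as the sensitivities $\Lambda_t$ are moderate.

\begin{lemma}
\label{lem:growth}
Let $d$ be as in Lemma~\ref{lem:interpol}. If $t\ge1$ and $S_t\le3^d$, then
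\[
S_t\ge\left(1+\frac{\gamma}{6(\Lambda_t+1)}\right)S_{t-1}.
\]
\end{lemma}

\begin{proof}
We gain one iteration over the course of $t$ iterations, and we gain most where the trajectory is slow. Let $s=6/S_t$, $u_j=S_j/S_t$, and $z^j=P_j(u_j)$ for $0\le j\le t$. Then $z^0=x^0$ and $z^t=x^{t+1}$. By Lemma~\ref{lem:interpol},
\[
\|z^{j+1}-\Phi(z^j)\|\le3\gamma r_{j+1}(u_{j+1}-u_j)+\gamma3^{-d}=\frac{3\gamma}{S_t}+\gamma3^{-d}\le\gamma s .
\]
Lemma~\ref{lem:compare} gives $x^t(\theta-s)-s\le x^{t+1}\le x^t(\theta+s)+s$. Since $x^t$ lies in $[x^t(\theta-s),x^t(\theta+s)]$, we obtain $\gamma r_t=\|x^{t+1}-x^t\|\le(\Lambda_t+1)s$. This means that $S_t-S_{t-1}=1/r_t\ge\gamma S_t/(6(\Lambda_t+1))$.
\end{proof}

\begin{lemma}
\label{lem:local}
Let $\lambda\ge2$. Suppose that $\Lambda\le\lambda-1$ and $r_t\le\rho^2/(256\lambda^2)$. Then the iteration converges to a fixed point $x^\star$, and $\|x^{t+j}-x^\star\|\le\exp(-\gamma j/(2\lambda))$ for all $j\ge0$. The spectral radius of $DF_\theta(x^\star)$ is at most $1-1/(2\lambda)$.
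\end{lemma}

\begin{proof}
Let $s=\rho^2/(64\lambda^2)$, so that $r_t\le s/4$, and let $v=\lowf(\theta+s)$. Apply Lemma~\ref{lem:compare} to $z^j=x^{\min\{j,t\}}$. Together with~\eqref{eq:mono}, it gives $f^k(\theta-s)\le f^t\le f^k(\theta+s)$ for all $k\ge t$. Hence $0\le v-f^t\le\Lambda s$. The vector $w=v-f^t+3s/4$ therefore satisfies
\[
3s/4\le w\le\lambda s\qquad\text{and}\qquad x^t+w\le v+s .
\]
The point $x^k(\theta+s)$ is an exponentially weighted average of $x^0$ and the earlier values of $f(\theta+s)$. Thus, $\liminf_k x^k(\theta+s)\ge v$. By~\eqref{eq:mono}, this gives $F_\theta(v+s')\le v$ for all $s'<s$, and by continuity also for $s'=s$. Consequently,
\[
F_\theta(x^t+w)-F_\theta(x^t)\le v-f^t=w-3s/4 .
\]
Let $Q=[x^t-w,x^t+w]$. For every $z\in Q$, the left-hand side differs from $DF_\theta(z)w$ by at most $16\rho^{-2}\|w\|^2\le s/4$, by~\eqref{eq:second}. Hence
\[
DF_\theta(z)\,w\le w-\frac s2\le\left(1-\frac1{2\lambda}\right)w\qquad\text{for all }z\in Q .
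\]
The matrix $DF_\theta(z)$ is non-negative. So its operator norm with respect to the weighted norm $y\mapsto\max_a|y_a|/w_a$ is at most $1-1/(2\lambda)$. Moreover, $|F_\theta(z)-x^t|\le w-s/2+r_t\le w$ for $z\in Q$, so $F_\theta$ maps $Q$ into itself. Thus, $F_\theta$ has a unique fixed point $x^\star$ in $Q$, and $\Phi$ is a contraction of $Q$ with factor $1-\gamma/(2\lambda)$. The lemma follows because $|x^t-x^\star|\le w\le1$.
\end{proof}

\begin{theorem}
\label{thm:analytic}
There is an absolute constant $c>0$ such that the following holds for every $\rho$-analytic monotone family, for instance sum-product BP on an attractive model with $\rho=1/(4Jq\Delta^2)$. Let $\lambda\ge2$ and $\gamma\le c\rho/\ln(\lambda/\rho)$. With probability at least $1-24K/\lambda$, we have
\[
\tau_\eps\le500\,\frac\lambda\gamma\,\ln\frac{\lambda}{\gamma\eps}\qquad\text{for all }\eps\in(0,1),
\]
and the spectral radius of $DF_\theta$ at the limit is at most $1-1/(2\lambda)$. Consequently, for all $\gamma\in(0,1]$ and $t\ge3$,
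\[
\probab(\tau_\eps>t)=O\left(\frac K\rho\exp\left(-\frac{c\rho}\gamma\right)+\frac{K\log(t/\eps)}{\gamma t}\right).
\]
\end{theorem}

\begin{proof}
Let $d=\lfloor\rho/(500\gamma)\rfloor$ and $R=\lambda/\gamma$. Then $d\ge\ln(\lambda/\rho)/(500c)-1$, and $\lambda/\rho\ge2$. For small enough $c$, we thus have $d\ge1$, $1000\le R\le1000d\lambda/\rho$, and $R^5\le3^d$. Let $T=\lceil480R\ln R\rceil\le R^3$.

By Corollary~\ref{cor:iso}, each of $\Lambda,\Lambda_1,\ldots,\Lambda_T$ exceeds $\lambda-1$ with probability at most $8K/\lambda$. By Markov's inequality, with probability at least $1-24K/\lambda$, we have $\Lambda\le\lambda-1$ and also $\Lambda_t\le\lambda-1$ for at least half of all $t\in\{1,\ldots,T\}$. Assume that this event occurs.

Suppose that $r_t>\rho^2/(256\lambda^2)$ for all $1\le t\le T$. This threshold is at least $R^{-2}$ because $\rho\ge500\gamma$. Hence $S_T\le TR^2\le R^5\le3^d$. On the other hand, $S_1\ge1$, and Lemma~\ref{lem:growth} yields
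\[
S_T\ge\left(1+\frac1{6R}\right)^{T/2-1}\ge\exp\left(\frac{T}{48R}\right)\ge R^{10},
\]
a contradiction. So Lemma~\ref{lem:local} applies at some time $t\le T$, which proves the first statement.

For the tail bound, choose $\lambda=\min\{\rho\exp(c\rho/\gamma),\ \gamma t/(500\ln(t/\eps))\}$. Again, the case $\lambda<2$ is trivial.
\end{proof}

Choosing $\lambda=24K/\eta$ gives the bound stated in the introduction. Since $F_\theta$ is the undamped update, the limit is a stable fixed point of ordinary BP as well.

\subsection{Continuous Time and Undamped Iterations}
\label{sec:further}

Letting the step size tend to zero gives a counterpart of Hirsch's theorem. The bias is random, the starting point is arbitrary, and the conclusion includes a rate. It applies, for example, to networks $\dot x=S(Wx+\theta)-x$ with a sigmoid $S$ and any non-negative matrix $W$, after rescaling $\theta$ by the largest row sum of $W$.

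\begin{corollary}
Consider a monotone family of Lipschitz maps, and let $\lambda\ge2$. With probability at least $1-256K/\lambda$, the solution of $\dot x=F_\theta(x)-x$ with $x(0)=x^0$ converges to an equilibrium $x^\star$, and $\|x(t)-x^\star\|_1\le4N\cdot2^{-t/(10\lambda\log_2(2\lambda))}$ for all $t\ge0$.
\end{corollary}

\begin{proof}
By the reverse Fatou lemma, with the stated probability the first conclusion of Theorem~\ref{thm:general} holds for infinitely many step sizes $\gamma=1/k$. The iteration is Euler's method, which converges to the solution on bounded time intervals. Hence $\|x(t)-x(t')\|_1$ obeys the stated bound for all $t'\ge t$. So the solution converges, and its limit is an equilibrium.
\end{proof}

If the iteration starts from an extreme point, as in~\cite{Koehler}, then no damping is needed, whatever the signs of the fields are.

\begin{theorem}
If $\gamma=1$ and $x^0$ is the all-zeros or the all-ones vector, then every monotone family satisfies $\probab(\tau_\eps>t)=O(K\log(2N/\eps)/t)$.
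\end{theorem}

\begin{proof}
By symmetry, let $x^0=0$. We may assume that $\Lambda<\infty$. The trajectory increases to $x^\star=\lowf(\theta)$, which is a fixed point by the last paragraph of the proof of Lemma~\ref{lem:det}.

Let $e_t=\|x^\star-x^t\|_1$ and $s=e_t-e_{t+1}$, so that $x^{t+1}\le x^t+s$. By~\eqref{eq:mono}, every $y\le x^{t+1}$ satisfies $F_{\theta-s}(y)\le F_\theta(x^t)=x^{t+1}$. Thus, $\lowf(\theta-s)\le x^{t+1}$, and hence $e_{t+1}\le\Lambda(e_t-e_{t+1})$. This gives $e_t\le N\exp(-t/(\Lambda+1))$. Now apply Corollary~\ref{cor:iso}.
\end{proof}

\section{Lower Tail Bounds}
\label{sec:lower}

Our lower bounds for BP use binary labels, initial messages zero, and pairwise factors with $\psi(a,a')=1$ if $a=a'$ and $\psi(a,a')=0$ otherwise. Thus, $q=J=1$. Let $u_i$ be the field of variable $i$. For a factor $\alpha=\{i,j\}$, write $\mu_{ij}=\mu_{\alpha\to j}(1)-\mu_{\alpha\to j}(0)$. Then BP reads
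\[
\mu^{t+1}_{ij}=(1-\gamma)\mu^t_{ij}+\gamma\,\Gamma\Bigl(u_i+\sum_{k\ne j}\mu^t_{ki}\Bigr),
\]
where $k$ ranges over the neighbors of $i$. For max-product BP, $\Gamma(z)=\max\{-1,\min\{z,1\}\}$. For sum-product BP, $\Gamma(z)=\ln\frac{e^{1+z}+1}{e^z+e}$.

\subsection{Number of Iterations}

As in~\cite{BCMR}, we use many disjoint short cycles, one of which is likely to be close to a tie.

\begin{theorem}
\label{thm:triangles}
Let $\phi\ge4$, $\eps<1/4$, and $\gamma\in(0,1]$. For max-product BP on $n/3$ disjoint triangles, there are field distributions such that $\probab(\tau_\eps>t)\ge n\phi/(16\gamma t)$ for all $t\ge n\phi/\gamma$. This holds both for independent fields with densities bounded by $\phi$ and for fixed fields with one common shift whose density is bounded by $\phi$.
\end{theorem}

\begin{proof}
Call a triangle \emph{slow} if its fields differ pairwise by at most $1/4$ and their mean $\delta$ lies in $(0,1/(4\gamma t)]$. Consider a slow triangle, and let $\mu_i=\mu_{i,i+1}$ with indices modulo $3$. There are numbers $c_i\in[0,1/4]$ with $c_i=c_{i-1}+u_i-\delta$. Induction gives $\mu_i^k\le c_i+\gamma\delta k$ for all $k$. In particular, $\mu_i^t\le1/2$ for all $i$.

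In contrast, every fixed point has $\mu_i=1$ for some $i$. Otherwise, $\mu_i\ge u_i+\mu_{i-1}$ for all $i$, and summing gives $\delta\le0$. In the coordinates~\eqref{eq:coord}, the messages at time $t$ therefore have distance at least $1/4$ from every fixed point. So one slow triangle forces $\tau_\eps>t$.

First, let all fields be independent and uniform on $[-1/(2\phi),1/(2\phi)]$. Then $3\phi\delta$ is a sum of three uniform variables on $[-1/2,1/2]$, and its density is at least $1/2$ on $[0,1/2]$. Each triangle is thus slow with probability at least $3\phi/(8\gamma t)$. Some triangle is slow with probability at least $1-\exp(-n\phi/(8\gamma t))\ge n\phi/(16\gamma t)$.

Second, let $\zeta$ be uniform on $[0,1/\phi]$, and give all variables of the $l$-th triangle the field $\zeta-3l/(n\phi)$ for $0\le l<n/3$. The events that the triangles are slow are disjoint, and each has probability $\phi/(4\gamma t)$.
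\end{proof}

Thus, the expected number of iterations is infinite. Choosing $\delta$ exponentially small shows that unperturbed instances can require exponentially many iterations. For the common shift, we have $K=8n\phi$ by Lemma~\ref{lem:smooth}(b). So the second term in Theorem~\ref{thm:general} is optimal up to the logarithms. For independent fields, an additional factor of $O(n)$ remains between the bounds.

\subsection{Step Size}

Perturbation alone does not make BP converge: the step size has to decrease with the degree.

\begin{theorem}
Let $\gamma\in(0,1]$, and let $d\ge10\gamma^{-1}(3+\ln(1/\gamma))$ be an integer. Consider the complete bipartite graph with $d+1$ variables on each side. For all fields that lie in $[1/4,3/4]$ on the left and in $[-3/4,-1/4]$ on the right, neither variant of BP converges. In particular, $\probab(\tau_\eps=\infty)=1$ is possible for $\phi=2$.
\end{theorem}

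\begin{proof}
For both variants, $\Gamma$ is odd and non-decreasing. It satisfies $1-e^{1-z}\le\Gamma(z)\le1$ and maps $[1/4,3/4]$ into $[1/10,3/4]$. Let $\chi_i=1$ on the left and $\chi_i=-1$ on the right, and let $\xi^t_{ij}=(-1)^{t+1}\chi_i\mu^t_{ij}/\gamma$. Then $\xi^1_{ij}\in[1/10,3/4]$ and
\[
\xi^{t+1}_{ij}=-(1-\gamma)\xi^t_{ij}+\Gamma\Bigl((-1)^t|u_i|+\gamma\sum_{k\ne j}\xi^t_{ki}\Bigr).
\]
Let $\xi^\star=1/(2-\gamma)\ge1/2$, so that $\xi^\star=1-(1-\gamma)\xi^\star$. We show by induction that $|\xi^t_{ij}-\xi^\star|\le\xi^\star-1/10$ for all messages and all $t\ge1$.

This holds for $t=1$. If it holds for $t$, then the argument of $\Gamma$ is at least $\gamma d/10-3/4\ge2+\ln(1/\gamma)$. So the value of $\Gamma$ is within $\gamma/e$ of $1$, and
\[
|\xi^{t+1}_{ij}-\xi^\star|\le(1-\gamma)(\xi^\star-1/10)+\gamma/e\le\xi^\star-1/10 .
\]
Hence $\xi_{ij}^t\ge1/10$ for all $t\ge1$. Every message has absolute value at least $\gamma/10$ and changes its sign in every iteration.
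\end{proof}

Finally, the term $K\gamma$ in Theorem~\ref{thm:general} cannot be improved for general monotone families. In particular, Theorem~\ref{thm:analytic} needs some regularity assumption.

\begin{theorem}
For every even $N$, every $\kappa\ge1$, and every $\gamma\in(0,1]$, there are a monotone family, a starting point, and a $\kappa$-smooth $\theta$ such that the iteration fails to converge with probability at least $\min\{1,K\gamma/8\}$.
\end{theorem}

\begin{proof}
Let $p=1$, and let $\theta$ be uniform on $[0,1/\kappa]$. Group the coordinates into pairs numbered $l=0,\ldots,N/2-1$, and let $\theta_l=2l/(N\kappa)$. If $\{a,a'\}$ is the $l$-th pair, let $F_\theta(x)_a=1$ if $x_{a'}+\theta-\theta_l\ge1/2$, and let $F_\theta(x)_a=0$ otherwise. This is a monotone family.

Start each pair at $(1/2+\delta,1/2-\delta)$, where $\delta=\gamma/(4-2\gamma)\ge\gamma/4$. If $|\theta-\theta_l|<\delta$, then every iteration exchanges the two values of the $l$-th pair, because $(1-\gamma)(1/2+\delta)=1/2-\delta$. The intervals $[\theta_l,\theta_l+\gamma/4)$ cover a fraction $\min\{1,\kappa N\gamma/8\}$ of $[0,1/\kappa]$.
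\end{proof}

\end{document}
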